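# Fixed confidence community mode estimation under biased sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the largest community in a population of unknown size $N$, when individuals are sampled with replacement and their unknown sampling probabilities may differ by a factor $\Gamma$. We ask how much identity information the learner then needs. Under uniform sampling, one bit per sample ("new" or "seen before") is as good as a label on every individual. Under bias, this bit still certifies the mode, but it can need polynomially more samples than labels do. Every instance has an integer order $k$. If each sample reveals its number of earlier appearances, capped at $h\ge1$, the optimal expected stopping time at error probability $e^{-L}$ is of order $L+N^{1-1/\kappa}L^{1/\kappa}$, where $\kappa=\max\{k,2k-1-h\}$. One algorithm attains this rate without knowing $N$ or $k$. It also attains the exact optimal constant as $L\to\infty$.

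## 1. Introduction

Many surveys draw individuals with replacement and can tell when an individual comes back. Such repeats are used to estimate the size of a population [3] and to find its largest community, the *community mode* [1, 2]. For the latter task, Pai, Karamchandani and Nair [1] compare two models at a fixed error probability $\delta$. *Identityless* sampling reveals only the community of each sample. *Identity-based* sampling adds one bit, which says whether the individual is new. They show that this bit improves the constant multiplying $\log(1/\delta)$ in the expected stopping time.

Their analysis assumes exactly uniform sampling. In that case the bit carries all the identity information there is: even if individuals were labelled, the likelihood would depend only on the numbers of distinct individuals seen. But polls and camera traps reach some individuals more easily than others, a familiar difficulty in capture–recapture [4]. In this work we ask: *is the bit still enough when sampling may be biased?*

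We let the unknown sampling probabilities differ by at most a known factor $\Gamma$. An identityless learner may then be unable to stop at all, whereas the bit always lets it stop. However, the bit is no longer efficient. Define the *order* $k$ of an instance as the number of power sums of the sampling probabilities needed to determine its mode. At fixed $\delta$ and $k\ge2$, the sample complexity scales as
$$
N^{1-\frac1{2k-2}}\ \text{ with the bit},\qquad\qquad N^{1-\frac1k}\ \text{ with labels}.
$$
The separation already appears when sampling is uniform but the learner cannot assume so. If the two largest communities are close in size, the bit needs $N^{3/4}$ samples and labels need $N^{2/3}$.

The closest earlier result is due to Eden, Houen, Narayanan, Rosenbaum and Tětek [5]. They estimate the size of a subset of a known, labelled population to within $\varepsilon N$, from samples that are pointwise $\gamma$-close to uniform. At constant confidence, they show that $O(N^{1-1/k}\varepsilon^{-2/k})$ samples suffice for $k=\lceil\log\varepsilon/\log\gamma\rceil$. They also show that $\Omega(N^{1-1/(k+1)})$ are needed in the worst case when $\varepsilon\le c_k\gamma^k$. Thus the exponents $1-1/k$ for labelled samples are already in [5]. Similarly, Batu and Canonne [9] found the exponent $2/3$ for testing whether a distribution is uniform on an unknown set. Both works count multiway collisions, which the bit does not reveal.

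Bounding a number of classes through a moment problem goes back to Harris [10]. Moment matching and Poisson approximation are standard in lower bounds for labelled samples [6, 7], and Wu and Yang [8] use Chebyshev polynomials to estimate support size. Sequential mode estimation without identities or bias is treated in [11, 12].

Our contributions are as follows.

(i) We prove a lower bound for every instance, every $\delta\le1/10$, and every level of identity information from one bit to full labels. To our knowledge, the exponents for partial identity information are new.

(ii) We give a sound algorithm that matches this bound in $N$ and $\delta$, with no logarithmic loss.

(iii) We show that the same algorithm is exactly optimal as $\delta\downarrow0$, for every $\Gamma$. The case $\Gamma=1$ closes the gap between the two bounds of [1].

## 2. Problem formulation

A population of $N$ individuals is split into $K\ge2$ possibly empty communities $C_1,\dots,C_K$, of sizes $d_1,\dots,d_K$. At each epoch, independently of the past, individual $i$ is drawn with probability $p_i$. We assume $\max_ip_i\le\Gamma\min_ip_i$, so that $Np_i\in[1/\Gamma,\Gamma]$. An *instance* is such a population with a unique largest community. The learner knows $K$ and $\Gamma\ge1$, but neither $N$ nor the $p_i$.

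In the analysis we take $d_1>d_2\ge\dots\ge d_K$, and write $\Delta=d_1-d_2$ and $P_j=\sum_{i\in C_j}p_i$. Each sample reveals its community, and a *depth* $h$ specifies what else it reveals.

1. *Identityless sampling* ($h=0$). Nothing else is revealed.
2. *Identity-based sampling* ($1\le h\le\infty$). For finite $h$, the learner sees the number of earlier appearances of the individual, capped at $h$. For $h=\infty$, it sees a label, assigned in order of first appearance. The identity-based model of [1] is $h=1$, $\Gamma=1$.

A possibly randomized algorithm stops after $\tau_\delta$ samples and outputs $\hat a$. It is *$\delta$-PC* if, on every instance, it stops with a wrong answer with probability at most $\delta$. Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$.

**The order of an instance.** A *profile* $\nu=(\nu_1,\dots,\nu_K)$ consists of finite measures supported in a common interval $[c,\Gamma c]$, for some $c>0$. Write $|\nu_j|$ for the total mass and $m_r(\nu_j)=\int w^r\,d\nu_j$. Community $a$ *wins* $\nu$ if $|\nu_a|>|\nu_b|$ for all $b\ne a$. The profile of an instance is
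$$
\mu_j=\frac1N\sum_{i\in C_j}\delta_{Np_i},\qquad\text{so that}\qquad m_r(\mu_j)=N^{r-1}m_{j,r},\quad m_{j,r}:=\sum_{i\in C_j}p_i^r .
$$
We call a profile $\mu$, or its instance, *$(k,\eta)$-resolved* if community 1 wins every profile $\nu$ satisfying
$$
|m_r(\nu_j)-m_r(\mu_j)|\le\eta\qquad(1\le j\le K,\ 1\le r\le k).
$$
The *order* is the least $k\ge1$ for which the instance is $(k,0)$-resolved. Rescaling all weights $w$, or all masses, does not change it.

**Lemma 2.1.** *(i) If the $p_i$ take $n$ distinct values, the order is at most $2n+1$.*

*(ii) An instance of order $k$ is $(k,\eta)$-resolved for some $\eta>0$. More generally, one $\eta>0$ serves any weakly compact family of $(k,0)$-resolved profiles on $[1/\Gamma,\Gamma]$.*

As in the experiments of [1], let $\omega\mathcal I$ be the instance $\mathcal I$ with each individual replaced by $\omega$ copies of probability $p_i/\omega$. This multiplies $N$ by $\omega$ and leaves $\mu$, $k$ and $\eta$ unchanged.

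## 3. Mode estimation with identityless sampling

The identityless model is our benchmark. It reveals only the first moments $P_j$, so it fails beyond order one.

**Lemma 3.1.** *An instance has order one if and only if $P_1>\Gamma P_b$ for all $b\ne1$. On an instance of higher order, every identityless $\delta$-PC algorithm has $\mathbb P(\tau_\delta<\infty)\le2\delta$.*

Lemmas 2.1 and 3.1 are proved in Appendix A.

## 4. Mode estimation with identity-based sampling

Fix $1\le h\le\infty$, and put
$$
\kappa_r=\max\{r,\ 2r-1-h\}.
$$
We start with two lower bounds. The first holds at every population size and confidence level.

**Theorem 4.1.** *There is $c=c(K,\Gamma,k)>0$ such that, on every instance of order $k$, every $\delta$-PC algorithm satisfies*
$$
\mathbb E[\tau_\delta]\ge c\left(L+N^{1-1/\kappa_k}L^{1/\kappa_k}\right).
$$

The second identifies the constant as $\delta\downarrow0$. Divide the population into *classes*: the nonempty communities if $h<\infty$, and the single individuals if $h=\infty$. With $P_A=\sum_{i\in A}p_i$ for a class $A$, define
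$$
G=\max\Big\{\sum_AP_A\log(1+\theta_A)\ :\ \theta\ge0,\ \ \Gamma\sum_A|A|\,\theta_A\le\Delta+1\Big\}.\tag{1}
$$

**Lemma 4.2.** *Every $\delta$-PC algorithm satisfies $\mathbb E[\tau_\delta]\ge G^{-1}\log\frac1{2.4\delta}-C_0$, where $C_0$ depends only on the instance, $\Gamma$ and $h$.*

We next give one algorithm that matches both bounds. All proofs for this section are in Appendix B.

### 4.1 The BR-CME algorithm

The *bias-robust community mode estimation* (BR-CME) algorithm generates the points $T_1<T_2<\cdots$ of a rate-one Poisson process, and stamps sample $t$ with the *clock time* $T_t$. Set $T_0=0$. On this clock, the individuals appear as independent Poisson processes of rates $p_i$.

**Moment estimates.** For an integer $0\le g\le h$, let $R_{j,g}(u)$ count the samples from community $j$, up to clock time $u$, that had at least $g$ earlier appearances. This count is observable. Its mean is $\sum_{i\in C_j}\phi_g(p_iu)$, where
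$$
\phi_g(z)=\mathbb E\,(\mathrm{Poi}(z)-g)_+=\sum_{n\ge g+1}a_{g,n}z^n .
$$
Here $\phi_0(z)=z$. For $g\ge1$, the identity $\phi_g''(z)=e^{-z}z^{g-1}/(g-1)!$ gives
$$
a_{g,n}=\frac{(-1)^{n-g-1}}{n(n-1)\,(g-1)!\,(n-g-1)!}\ne0 .
$$
Given $r\ge1$, set $g=\min\{h,r-1\}$, so that $\kappa_r=2r-g-1$. Let $b_0,\dots,b_{r-g-1}$ solve the Vandermonde system
$$
a_{g,n}\sum_lb_l2^{-ln}=\mathbf 1\{n=r\}\qquad(n=g+1,\dots,r).\tag{2}
$$
Define
$$
\hat m_{j,r}(u)=u^{-r}\sum_lb_lR_{j,g}(2^{-l}u),\qquad D_r=\|b\|_1\big(80\Gamma^{r+1}+K+2r+2\big).
$$
Note that $\|b\|_1\ge1$.

**Confidence set.** Put $\beta=\log(8/\delta)$ and $B=4\Gamma$. After $t$ samples, let $S_j(t)$ be the number of distinct individuals seen in community $j$, and let $S(t)=\sum_jS_j(t)$.

At a clock time $u\in[T_t,T_{t+1})$, set $\varepsilon_1=D_1(\beta/u)^{1/4}$. If the number of repeats $t-S(t)$ is at least $2\beta$, also set
$$
\hat N=\frac{\sum_{t'<t}S(t')}{t-S(t)},\qquad\hat s=\frac u{\hat N},\qquad
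\varepsilon_r=B^{2r}D_r\bigg(\hat s+\Big(\frac{\beta}{u\,\hat s^{\,\kappa_r-1}}\Big)^{1/4}\bigg)\quad(r\ge2).
$$
The quantity $\hat N$ is Schnabel's estimate of $N$ [3]. Call $r$ *active* if $\varepsilon_r$ is defined and at most 1. Only finitely many $r$ are active. Let $\mathcal C(u)$ be the set of profiles $\nu$ with
$$
|m_r(\nu_j)-\hat m_{j,r}(u)|\le\varepsilon_r\hat N^{1-r}\qquad\text{for all $j$ and all active $r$},
$$
where $\hat N^0=1$.

**Run statistic.** Let $\tilde a$ maximize $S_j(t)$, with ties broken by index, and let $\tilde\Delta=S_{\tilde a}(t)-\max_{j\ne\tilde a}S_j(t)$. Divide the individuals *seen so far* into classes, as above. Let $n_A$ count the samples from class $A$ after the latest new individual. Define
$$
Y(t)=\log\ \mathbb E_\theta\prod_A(1+\theta_A)^{n_A},
$$
where $\theta$ is uniform on the simplex $\Theta=\{\theta\ge0:\Gamma\sum_A|A|\theta_A\le\tilde\Delta+1\}$.

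**Algorithm 1 (BR-CME).** For $t=0,1,2,\dots$, after $t$ samples, stop as soon as one of the following rules applies.

1. *Moment rule.* For some $u\in\{1,2,4,\dots\}\cap[T_t,T_{t+1})$, some community wins every profile in $\mathcal C(u)$. Output the first such community.
2. *Census rule.* We have $t\,\dfrac{\tilde\Delta+1}{\tilde\Delta+1+\Gamma S(t)}>2(S(t)+\beta)$. Output $\tilde a$.
3. *Run rule.* We have $t\ge1$ and $Y(t)>\log\big(2S(t)(S(t)+1)/\delta\big)$. Output $\tilde a$.

### 4.2 Stopping rule interpretation

The moment rule is designed for the period when $s=u/N$ is small. The count $R_{j,g}(u)$ has fluctuations of order $\sqrt{Ns^{g+1}}$, while the $r$th power sum contributes a term of order $Ns^r$ to its mean. The system (2) isolates this term by Richardson extrapolation. The term can be read at confidence $1-\delta$ once
$$
\frac{(Ns^r)^2}{Ns^{g+1}}=Ns^{\kappa_r}
$$
is large compared with $L$. With one bit, the higher power sums must be recovered from the curvature of the repeat count, against the noise of all pairwise collisions. This produces the exponent $2r-2$.

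The other two rules are designed for the period when most individuals have been seen. If $\tilde a$ is wrong, at least $\tilde\Delta+1$ individuals are still unseen, so new individuals should keep arriving. The census rule tests this crudely and stops within $O(N+L)$ samples. The run rule bets against the next new individual, in the sense of [13], and gives the exact constant.

### 4.3 Correctness and optimality

**Theorem 4.3.** *BR-CME is $\delta$-PC.*

**Theorem 4.4.** *On every $(k,\eta)$-resolved instance with $\eta>0$, BR-CME satisfies*
$$
\mathbb E[\tau_\delta]\le C(K,\Gamma,k,\eta)\left(L+N^{1-1/\kappa_k}L^{1/\kappa_k}\right).\tag{3}
$$
*Moreover, on every instance,*
$$
\lim_{\delta\downarrow0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=\frac1G.\tag{4}
$$

Combining these theorems with Lemma 2.1 and Theorem 4.1 answers our question.

**Corollary 4.5.** *Let $\mathcal I$ be any instance, and let $k$ be its order. The least expected stopping time of a $\delta$-PC algorithm on $\omega\mathcal I$ is*
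$$
\Theta\left(L+N^{1-1/\kappa}L^{1/\kappa}\right),\qquad\kappa=\max\{k,\ 2k-1-h\},
$$
*uniformly in $\omega\ge1$, $\delta\le1/10$ and $1\le h\le\infty$. Here $N$ is the size of $\omega\mathcal I$.*

We record three consequences.

- The bit is as good as labels, up to constants, exactly when $k\le2$. Each extra unit of depth lowers $\kappa$ by one until $h=k-1$. Further depth affects only constants.
- For a fixed instance and $\delta\downarrow0$, all finite depths are equivalent, because they share the same $G$. The separation is therefore invisible in the asymptotic regime of [1].
- If sampling happens to be uniform, concavity gives $G=\log\big(1+\frac{\Delta+1}{\Gamma N}\big)$. For $\Gamma=1$, this is the rate in the lower bound of [1], whose upper bound has $\Delta$ in place of $\Delta+1$.

## 5. Examples

We now compute orders. Let $\Gamma>1$, and put
$$
\rho=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad\chi_q=\Big(\frac{1+\rho^q}{1-\rho^q}\Big)^2 .
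$$
Then $\chi_1=\Gamma$, $\chi_2=(\Gamma+1)^2/(4\Gamma)$, and $\chi_q$ decreases strictly to 1. The next two lemmas are proved in Appendix A.

**Lemma 5.1.** *A uniformly sampled instance has order 1 if $d_1>\chi_1d_2$, order 2 if $\chi_2d_2<d_1\le\chi_1d_2$, and order 3 if $d_1\le\chi_2d_2$.*

Table 1 applies this to the instance $\omega[20,18,6,3,3]$ from [1]. The entries follow from the results above, and no simulation is involved. The identityless entry in the first row uses the moment rule with $r=1$ alone.

| Bias the learner must tolerate | Order | $h=0$ | $h=1$ | $h\ge2$ |
|---|---|---|---|---|
| $\Gamma<10/9$ | 1 | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $10/9\le\Gamma<\Gamma^*$ | 2 | $\infty$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ |
| $\Gamma\ge\Gamma^*$ | 3 | $\infty$ | $\Theta(N^{3/4})$ | $\Theta(N^{2/3})$ |

*Table 1. Optimal expected stopping time at fixed $\delta$, where $\Gamma^*=(11+2\sqrt{10})/9\approx1.92$.*

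Instances that really are biased can have any order.

**Lemma 5.2.** *(i) If $q=1$ or $q$ is even, every profile with $|\mu_1|>\chi_q^2\max_{b\ne1}|\mu_b|$ is $(q,0)$-resolved.*

*(ii) For every $q\ge1$, there are instances of order greater than $q$ with $d_1/d_2$ arbitrarily close to $\chi_q^2$.*

*(iii) Every positive integer is the order of some instance.*

Thus the thresholds in (i) are sharp. Also, fix a ratio $\xi>1$ and an even $q$ with $\chi_q^2<\xi$. The profiles on $[1/\Gamma,\Gamma]$ of total mass 1 with $|\mu_1|\ge\xi\max_{b\ne1}|\mu_b|$ form a weakly compact family. By Lemma 2.1(ii), the bound (3) holds with $k=q$ and a single constant for all instances with $d_1\ge\xi d_2$.

## 6. Concluding remarks

Under biased sampling, identity information decides whether the mode can be certified at all, and its depth sets the exponent of $N$. We determined this exponent for every instance, together with the dependence on $\delta$ and the exact constant as $\delta\downarrow0$.

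We have not determined the best dependence on $\eta$, which matters when $d_1/d_2\to1$ as $N$ grows. The sharp threshold in Lemma 5.2(i) for odd $q\ge3$ is also left open. Finally, the moment rule solves linear programs over measures for each candidate support interval, and we make no claim about its computational cost.

## Appendix A. Identityless sampling and orders

**Proof of Lemma 3.1.** A profile supported in $[c,\Gamma c]$ satisfies
$$
\frac{m_1(\nu_j)}{\Gamma c}\le|\nu_j|\le\frac{m_1(\nu_j)}c.\tag{5}
$$
Hence $m_1(\nu_1)>\Gamma m_1(\nu_b)$ forces $|\nu_1|>|\nu_b|$. Conversely, placing $\nu_1$ at $\Gamma$ and the other measures at 1 attains the relevant bounds in (5). This proves the characterization, for instances and for general profiles.

Now suppose $P_1\le\Gamma P_b$, where $b$ maximizes $P_j$ over $j\ne1$. Form a population in which individuals are drawn in proportion to their weights, as follows. Community 1 has $\lfloor nP_1/\Gamma\rfloor$ individuals of weight $\Gamma$. Each $j\ne1$ has $\lfloor nP_j\rfloor$ individuals of weight 1, and $b$ has one more.

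The unique mode is $b$, and the community probabilities converge to $(P_j)$ as $n\to\infty$. For fixed $t$, the probability of $\{\tau_\delta\le t,\hat a=1\}$ is continuous in these probabilities. It is therefore at most $\delta$ on the original instance. Let $t\to\infty$ and add the probability of a wrong answer. ∎

**Proof of Lemma 2.1.** (i) Let $w_1,\dots,w_n$ be the values of $Np_i$, and let $\nu$ match the moments $1,\dots,2n+1$ of $\mu$. Then $\int w\prod_l(w-w_l)^2\,d\nu_j=0$, so $\nu_j$ is supported on these points. The first $n$ moments determine its masses through a Vandermonde system. Hence $\nu=\mu$.

(ii) Suppose otherwise. Then there are members $\mu^n\to\mu$ of the family, an index $b\ne1$, and profiles $\nu^n$ with $|\nu^n_b|\ge|\nu^n_1|$ whose first $k$ moments converge to those of $\mu$. If $k=1$, then (5) gives $m_1(\mu_1)\le\Gamma m_1(\mu_b)$, a contradiction.

If $k\ge2$, let $\nu^n$ be supported in $[c_n,\Gamma c_n]$. This interval contains $m_2(\nu_1^n)/m_1(\nu_1^n)$, which has a positive finite limit. So $c_n$ is bounded away from 0 and $\infty$, and the masses are bounded by (5). A subsequence converges weakly to a profile that has the first $k$ moments of $\mu$ and is not won by community 1. This is again a contradiction. ∎

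**Proof of Lemma 5.2.** Let $Q$ be the Chebyshev polynomial of degree $q$, composed with the decreasing affine map from $[c,\Gamma c]$ onto $[-1,1]$. Then
$$
Q(0)=\frac{\rho^q+\rho^{-q}}2,\qquad\frac{Q(0)+1}{Q(0)-1}=\chi_q .
$$

(i) For $q=1$, apply (5) to $\mu$ and then to $\nu$. For even $q$, the polynomial $Q(0)-Q$ vanishes at 0. It is at least $Q(0)-1$ on $[c,\Gamma c]$, and at most $Q(0)+1$ on all of $\mathbb R$. So if a measure $\alpha$ is supported in $[c,\Gamma c]$, and $\alpha'$ has the same moments $1,\dots,q$, then
$$
|\alpha|\le\chi_q|\alpha'|.\tag{6}
$$
If $\nu$ matches $q$ moments of $\mu$, two applications of (6) give $|\nu_1|\ge|\mu_1|/\chi_q>\chi_q|\mu_b|\ge|\nu_b|$.

(ii) Take $c=1$, and let $w_0<\dots<w_q$ be the points of $[1,\Gamma]$ where $Q(w_l)=(-1)^l$. Lagrange interpolation gives $f(0)=\sum_l(-1)^l\lambda_lf(w_l)$ for polynomials $f$ of degree at most $q$, with all $\lambda_l>0$. Put
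$$
\alpha^+=\sum_{l\text{ even}}\lambda_l\delta_{w_l},\qquad\alpha^-=\sum_{l\text{ odd}}\lambda_l\delta_{w_l}.
$$
These measures have the same moments $1,\dots,q$. Taking $f=1$ and $f=Q$ shows that $|\alpha^+|/|\alpha^-|=\chi_q$.

Fix $z\in(1/\chi_q,1)$. Give community 1 the weights described by the measure $n\alpha^+$, and community 2 those described by $nz\alpha^-$, rounding each mass up to an integer. Leave the other communities empty. As $n\to\infty$, we have $d_1/d_2\to\chi_q/z$.

Now replace the part $n\alpha^+$ by $n\alpha^-$, and the part $nz\alpha^-$ by $nz\alpha^+$. This preserves $q$ moments, and the ratio of the second mass to the first tends to $z\chi_q>1$. So the order exceeds $q$ for large $n$. Let $z\downarrow1/\chi_q$.

(iii) Order one occurs by Lemma 3.1. For odd $q$, parts (i) and (ii) give an instance of order $q+1$, since $\chi_{q+1}<\chi_q$. For even $q$, use $n\alpha^-$ and $nz\alpha^-$, rounded up, for the first two communities. Making the replacement in community 2 alone shows that the order exceeds $q$. There are $q/2$ distinct weights, so the order is $q+1$ by Lemma 2.1(i). ∎

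**Proof of Lemma 5.1.** Here $\mu_j=P_j\delta_1$. Lemma 3.1 settles order one, and Lemma 2.1(i) bounds the order by 3. If $\nu$ matches two moments, Cauchy–Schwarz gives $|\nu_1|\ge P_1$, and (6) gives $|\nu_b|\le\chi_2P_b$. For $b=2$, both bounds are attained by taking $\nu_j=\mu_j$ for $j\ne2$ and
$$
\nu_2=\frac{P_2}2\Big(\frac{\delta_c}c+\frac{\delta_{\Gamma c}}{\Gamma c}\Big),\qquad c=\frac2{1+\Gamma}.
$$
So the order is at most 2 exactly when $d_1>\chi_2d_2$. ∎

## Appendix B. Identity-based sampling

We write $kl$ for binary relative entropy, and use three standard facts.

- **(F1)** The Kullback–Leibler divergence between Poisson processes with integrable intensities $f$ and $f'$ is $\int(f\log(f/f')-f+f')$. This is at most $\int(f-f')^2/f'$.
- **(F2)** A sum of independent Bernoulli$(\pi_i)$ variables is within total variation distance $\max_i\pi_i$ of the Poisson law with the same mean [16].
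- **(F3)** A nonnegative supermartingale started at 1 ever exceeds $e^x$ with probability at most $e^{-x}$ (Ville's inequality).

### Proof of Theorem 4.1

Constants in this proof depend only on $K$, $\Gamma$ and $k$. Write $\kappa=\kappa_k$ and $\tau=\tau_\delta$, and assume $\mathbb E\tau<\infty$.

**Step 1: the term $L$.** For each individual, add to community 2 two new individuals of the same weight. The mode becomes 2. With probability $3^{-t}$, the first $t$ samples are all original individuals, and they then have their original law. For $t=\lfloor2\mathbb E\tau\rfloor$, Markov's inequality gives
$$
\delta\ge3^{-t}\,\mathbb P(\tau\le t,\hat a=1)\ge0.4\cdot3^{-t}.
$$
Hence $\mathbb E\tau\ge L/5$.

Let $\gamma>0$ be a small constant, to be fixed below. Step 1 proves the theorem if $k=1$ or $L>\gamma N$. Otherwise, put
$$
s=(\gamma L/N)^{1/\kappa}\le\gamma^{1/k},
$$
and suppose that $\mathbb E\tau\le Ns/10$. It suffices to derive a contradiction.

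For the analysis, let individual $i$ appear at the times of a Poisson process of rate $Np_i$. The algorithm sees the samples in order, but not these times. Let $\mathcal E$ be the event that it stops by time $s$ and outputs 1. The time of sample $\tau$ has mean $\mathbb E\tau/N$, so $\mathbb P(\mathcal E)\ge0.8$.

For a profile $\nu$, define a law $\mathbb Q_\nu$ as follows. The weights in community $j$ form a Poisson process of intensity $N\nu_j$, independently across communities. An individual of weight $w$ appears at rate $w$. The *history* of an individual is its list of appearance times in $[0,s]$. The *record* of a community is its set of nonempty histories.

**Step 2: passing to a Poisson population.** We show that $\mathbb Q_\mu(\mathcal E)\ge3/4$.

Fix a community. Let $X_i$ be the number of appearances of $i$ by time $s$, and let $F_r=\#\{i:X_i=r\}$. Given $(F_r)_{r\ge1}$, the histories are independent uniform order statistics under both $\mathbb P$ and $\mathbb Q_\mu$. Under $\mathbb Q_\mu$, the $F_r$ are independent Poisson variables with means $\lambda_r=\sum_i\pi_{ir}$, where $\pi_{ir}=\mathbb P(X_i=r)$. With $z=\Gamma s\le1/4$, we have $\pi_{ir}\le z^r$.

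Under $\mathbb P$, reveal which $X_i$ lie in $\{1,\dots,r-1\}$, together with their values. Let $\alpha_i=\mathbb P(X_i\notin\{1,\dots,r-1\})\ge1/2$. Conditionally, $F_r$ is a sum of independent Bernoulli variables with parameters $\pi_{ir}/\alpha_i\le2z^r$. Its conditional mean $\Lambda_r$ satisfies
$$
\mathbb E\Lambda_r=\lambda_r,\qquad\operatorname{Var}\Lambda_r=\sum_i\pi_{ir}^2\frac{1-\alpha_i}{\alpha_i}\le z^r\lambda_r .
$$
By (F2), (F1) and Pinsker's inequality, the expected total variation distance between this conditional law and $\mathrm{Poi}(\lambda_r)$ is at most
$$
2z^r+\frac{\mathbb E|\Lambda_r-\lambda_r|}{\sqrt{\lambda_r}}\le2z^{r/2}.
$$
By convexity, the same bound holds when we condition only on $F_1,\dots,F_{r-1}$. Couple the coordinates successively, and sum over $r$ and over communities. The two laws of the records are then within $4K\sqrt z$, which is at most $0.05$ for small $\gamma$.

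**Step 3: the alternative.** Since the order is $k$, some profile $\nu$ matches the moments $1,\dots,k-1$ of $\mu$ and has a community $b\ne1$ of maximal mass.

We may assume that $\nu$ is supported in $[1/W,W]$, where $W=\Gamma^2$. For $k\ge3$, this holds because its supporting interval contains $m_2(\mu_1)/m_1(\mu_1)\in[1/\Gamma,\Gamma]$. For $k=2$, rescale weights and masses by reciprocal factors. Since $\sum_jm_1(\nu_j)=1$, we have $|\nu_b|\ge1/(KW)$.

Obtain $\nu'$ by multiplying $\nu_b$ by $1+\epsilon$, where $\epsilon=C_1\sqrt{L/N}$. For independent Poisson variables $Z,Z'$ with means $a\le a'$, Chernoff's bound gives $\mathbb P(Z\ge Z')\le e^{-(\sqrt{a'}-\sqrt a)^2}$. So if $\epsilon\le1$, community $b$ fails to be the unique mode under $\mathbb Q_{\nu'}$ with probability at most $Ke^{-C_1^2L/(6KW)}$. Fix $C_1$ to make this at most $\delta$, and require $\gamma\le C_1^{-2}$ so that $\epsilon\le1$.

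Conditioning on the population and using the $\delta$-PC property gives $\mathbb Q_{\nu'}(\mathcal E)\le2\delta$. Let $\mathcal D$ be the divergence $\mathrm{KL}(\mathbb Q_\mu\,\|\,\mathbb Q_{\nu'})$, restricted to the learner's observations up to time $s$. By data processing,
$$
\mathcal D\ge kl(3/4,2\delta)\ge L/4.\tag{7}
$$

**Step 4: the divergence at depth $h\ge k-1$.** Divergences add over communities, so fix $j$ with $P_j>0$. Put $f_r(v)=\int w^re^{-wv}\,d\mu_j$, and define $\tilde f_r$ and $f'_r$ in the same way from $\nu_j$ and $\nu'_j$. For $r\ge1$ and $0\le v\le s\le1/W$,
$$
\frac{P_jW^{1-r}}e\le f_r(v),\,\tilde f_r(v)\le P_jW^{r-1},\qquad|f_r(v)-\tilde f_r(v)|\le2P_jW^{r-1}(Ws)^{(k-r)_+}.\tag{8}
$$
To obtain the last bound for $r<k$, expand $e^{-wv}$ to degree $k-r-1$. The polynomial terms cancel by moment matching, and the remainder is at most $(wv)^{k-r}$ in absolute value.

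By the marking theorem, the record is a Poisson process. Its intensity on histories $v_1<\dots<v_r$ is $Nf_r(s)$ under $\mathbb Q_\mu$ and $Nf'_r(s)$ under $\mathbb Q_{\nu'}$. These histories fill a set of volume $s^r/r!$, and $f'_r/\tilde f_r\in\{1,1+\epsilon\}$. By (F1) and (8), they contribute at most
$$
CNP_j\frac{(W^3s)^r}{r!}\big(s^{2(k-r)_+}+\epsilon^2\big)\tag{9}
$$
to the divergence. Since $r+2(k-r)_+\ge k$, the sum over $r\ge1$ is at most $CNP_j(s^k+s\epsilon^2)$. The records determine the observations at every depth, and $\kappa=k$ in the present case.

**Step 5: the divergence at depth $1\le h\le k-2$.** Now $\kappa=2k-1-h$. Let $\mathcal H$ be the record with each history cut off after its first $h$ times. Let $\Pi$ be the set of all remaining appearance times in the community, pooled without labels. The pairs $(\mathcal H,\Pi)$ of the communities determine the learner's observations.

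The process $\mathcal H$ is Poisson. Its intensity under $\mathbb Q_\mu$ is $Nf_r(s)$ on histories of length $r<h$, and $Nf_h(v_h)$ on those of length $h$. The bound (9) still applies, and summing it over $r\le h$ gives $CNP_j(s^{2k-h}+s\epsilon^2)$.

Given $\mathcal H$, the individuals with $h$ recorded times have independent weights. Under $\mathbb Q_\mu$, such a weight has law proportional to $w^he^{-wv_h}\,d\mu_j(w)$, with mean $f_{h+1}(v_h)/f_h(v_h)$. Under $\mathbb Q_{\nu'}$, the factor $1+\epsilon$ cancels and the mean is $\tilde f_{h+1}(v_h)/\tilde f_h(v_h)$. By (8), the two means differ by at most $Cs^{k-h-1}$.

Draw these weights independently under the two conditional laws. Let $n(v)$ count the individuals with $v_h<v$, and let $V(v)$ and $V'(v)$ be their total weights in the two draws. Then $V'(v)\ge n(v)/W$, and
$$
\mathbb E\big[(V(v)-V'(v))^2\mid\mathcal H\big]\le2W^2n(v)+Cn(v)^2s^{2(k-h-1)} .
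$$
Given the weights, $\Pi$ is a Poisson process of rate $V$ or $V'$, respectively. Joint convexity of the divergence and (F1) therefore bound the conditional divergence of $\Pi$ by
$$
\mathbb E\bigg[\int_0^s\frac{(V-V')^2}{V'}\,dv\ \bigg|\ \mathcal H\bigg]\le Cs\big(1+n(s)s^{2(k-h-1)}\big),
$$
where the integrand is zero when $n(v)=0$. Under $\mathbb Q_\mu$, we have $\mathbb E\,n(s)\le NP_jW^{h-1}s^h$. So the last bound has mean at most $C(s+NP_js^{2k-1-h})$.

**Step 6: conclusion.** In both cases, the chain rule and summation over $j$ give
$$
\mathcal D\le C(Ns^\kappa+Ns\epsilon^2+s)\le C\big(\gamma+(C_1^2+1)\gamma^{1/k}\big)L .
$$
For small $\gamma$, this contradicts (7). ∎

### Proof of Lemma 4.2

Choose $\lambda>0$ with $\sum_A(\lambda P_A-\Gamma|A|)_+=\Delta+1$, and put $\theta_A=\big(\lambda P_A/(\Gamma|A|)-1\big)_+$. This $\theta$ is feasible in (1).

Build an alternative instance as follows. Give each member of class $A$ the weight $\min\{\Gamma,\lambda P_A/|A|\}$, and add $\Delta+1$ individuals of weight 1 to community 2. Some $\lambda P_A/|A|$ exceeds $\Gamma$, and these numbers lie within a factor $\Gamma$ of each other. So all weights lie in $[1,\Gamma]$. The mode is 2 and the total weight is $\lambda$. The original members of $A$ have total probability $P_A/(1+\theta_A)$.

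For $h<\infty$, let $\sigma$ be the first epoch by which every original individual has appeared at least $h$ times. For $h=\infty$, let $\sigma=0$. Then $\mathbb E\sigma<\infty$.

Enlarge the observations as follows. Up to epoch $\sigma$, reveal the sampled individual. Afterwards, reveal its class if it is original, and the individual itself otherwise. The learner's observations are functions of these. The conditional divergence per sample is a finite constant $C$ up to $\sigma$, and is $\sum_AP_A\log(1+\theta_A)\le G$ afterwards.

Assume $\mathbb E\tau_\delta<\infty$. As in [15], apply the chain rule and data processing at $\tau_\delta\wedge t$, and let $t\to\infty$. This gives
$$
G\,\mathbb E\tau_\delta+C\,\mathbb E\sigma\ge kl(1-\delta,\delta)\ge\log\frac1{2.4\delta}.\qquad∎
$$

### A concentration lemma

Let $q_t$ be the total probability of the individuals unseen after $t$ samples. Call $u\in\{1,2,4,\dots\}$ *dyadic*.

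**Lemma B.1.** *For each $x\ge1$, the following statements hold together on an event $\mathcal G_x$ of probability at least $1-4e^{-x}$.*

*(a) Whenever $t-S(t)\ge2x$, we have $N/B\le\hat N\le BN$.*

*(b) For all $t$, we have $tq_t\le2(S(t)+x)$.*

*(c) Let $u$ be dyadic and $r\ge1$. Put $s=u/N$ and $y=Ns^{\kappa_r}/x$, and suppose $y\ge1$. Then for all $j$,*
$$
N^{r-1}|\hat m_{j,r}(u)-m_{j,r}|\le
\begin{cases}
D_1y^{-1/4}&\text{if }r=1,\\
D_r(s+y^{-1/4})&\text{if }r\ge2\text{ and }s\le1/\Gamma.
\end{cases}
$$

*Proof.* Let $Z_t$ be an adapted count with increments in $\{0,1\}$, and let $\Lambda_t$ be the sum of their conditional means. Both $e^{Z_t-(e-1)\Lambda_t}$ and $e^{(1-1/e)\Lambda_t-Z_t}$ are supermartingales. By (F3), each of the inequalities
$$
Z_t\le2\Lambda_t+x,\qquad\Lambda_t\le2(Z_t+x)
$$
holds for all $t$, except with probability $e^{-x}$.

For (a), take $Z_t=t-S(t)$. When $Z_t\ge2x$, the two inequalities give $Z_t/4\le\Lambda_t\le3Z_t$. Also, $\Lambda_t$ is within a factor $\Gamma$ of $\sum_{t'<t}S(t')/N$. For (b), apply the second inequality to $Z_t=S(t)$, for which $\Lambda_t=\sum_{t'<t}q_{t'}\ge tq_t$.

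For (c), consider first the bias, which is zero for $r=1$. For $r\ge2$, we have $\sum_n|a_{g,n}|\le2$. So (2) gives
$$
\Big|\sum_lb_l\phi_g(2^{-l}z)-z^r\Big|\le2\|b\|_1z^{r+1}\qquad(0\le z\le1).
$$
Since $p_iu\le\Gamma s\le1$, the bias of $N^{r-1}\hat m_{j,r}(u)$ is at most $2\|b\|_1\Gamma^{r+1}s\le D_rs$.

For the fluctuations, let $X=(\mathrm{Poi}(z)-g)_+$ with $z\le1$. Then
$$
\mathbb E[X^2e^X]\le z^{g+1}\sum_{n\ge1}\frac{n^2e^n}{n!}\le160z^{g+1}.
$$
Hence $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le80\lambda^2z^{g+1}$ for $|\lambda|\le1$. By independence across individuals, each $R=R_{j,g}(2^{-l}u)$ satisfies
$$
\log\mathbb Ee^{\lambda(R-\mathbb ER)}\le80\lambda^2\Gamma^rNs^{g+1}\qquad(|\lambda|\le1).
$$
For $r=1$, this holds for all $s$, because $R$ is Poisson with mean at most $Ns$.

Put $J=K+2r+2$ and take $\lambda=\pm y^{-1/4}s^{r-g-1}$. Since $Ns^{2r-g-1}=xy$, Chernoff's bound gives
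$$
\mathbb P\big(|R-\mathbb ER|>(80\Gamma^r+J)\,y^{-1/4}Ns^r\big)\le2e^{-Jx\sqrt y}.
$$
Outside these events, the fluctuation of $N^{r-1}\hat m_{j,r}(u)$ is at most $D_ry^{-1/4}$. The value of $y$ at least doubles from one dyadic time to the next. Summing over $u$, $j$ and $l$ therefore gives at most $4Kre^{-Jx}\le2^{-r}e^{-x}$. Finally, sum over $r$. ∎

We will also use the following consequence of the definitions and of $\kappa_r\le2r$. If $N/B\le\hat N\le BN$, then for $r\ge2$,
$$
B^rD_re_r\le\varepsilon_r\le B^{3r}D_re_r,\qquad\text{where }e_r=s+\Big(\frac\beta{Ns^{\kappa_r}}\Big)^{1/4}.\tag{10}
$$

### Proof of Theorem 4.3

The event $\mathcal G_\beta$ fails with probability at most $\delta/2$. We show that the first two rules are correct on this event, and then treat the third.

*Moment rule.* If $r=1$ is active, then $u\ge\beta$, and Lemma B.1(c) gives $|\hat m_{j,1}-m_{j,1}|\le\varepsilon_1$. If $r\ge2$ is active, then part (a) and (10) give $e_r\le B^{-r}$. So part (c) applies, and
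$$
|\hat m_{j,r}-m_{j,r}|\le D_re_rN^{1-r}\le\varepsilon_r\hat N^{1-r}.
$$
Thus $\mathcal C(u)$ contains the profile $\big(\sum_{i\in C_j}\delta_{p_i}\big)_j$, which only community 1 wins.

*Census rule.* Suppose $\tilde a\ne1$. Then $d_1\ge S_{\tilde a}(t)+1\ge S_1(t)+\tilde\Delta+1$. With $p_{\min}=\min_ip_i$, this gives
$$
q_t\ge(\tilde\Delta+1)p_{\min},\qquad1-q_t\le\Gamma S(t)p_{\min}.\tag{11}
$$
Hence $q_t\ge(\tilde\Delta+1)/(\tilde\Delta+1+\Gamma S(t))$, and Lemma B.1(b) prevents the rule from firing.

*Run rule.* Condition on the individuals sampled up to the $n$th discovery, and suppose $\tilde a\ne1$ at that point. Fix $\theta\in\Theta$ and start with wealth 1. Multiply it by $1+\theta_A$ at each repeat from class $A$, and by 0 at the next discovery. By (11), the conditional mean of each factor is at most
$$
1-q_t+\Gamma p_{\min}\sum_A|A|\theta_A\le1 .
$$
The wealth averaged over $\theta$ is thus a nonnegative supermartingale, and it equals $e^{Y(t)}$ until the next discovery. By (F3), the rule fires during this run with probability at most $\delta/(2n(n+1))$. These bounds sum to at most $\delta/2$. ∎

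### Proof of Theorem 4.4

*Proof of (3).* Constants now depend only on $K$, $\Gamma$, $k$ and $\eta$. Write $\kappa=\kappa_k$ and $H(x)=x+N^{1-1/\kappa}x^{1/\kappa}$.

Let sampling continue forever, and let $U$ be the first dyadic time at which the moment rule or the census rule holds. The number of samples up to $U$ is at least $\tau_\delta$, and its mean is $\mathbb EU$ by optional stopping. We claim that
$$
\mathbb P\big(U>CH(x)\big)\le6e^{-x}\qquad\text{for all }x\ge\beta.\tag{12}
$$
Since $H(\beta+z)\le(1+z)H(\beta)$ for $z\ge0$, integrating (12) gives $\mathbb EU\le7CH(\beta)$. As $\beta\le2L$, this proves (3).

To prove (12), we take a large constant $M\ge8$, then a small constant $c_0$, and then a large constant $M'$.

**Case 1: $k=1$.** Take the dyadic $u\in[Mx,2Mx)$. The index $r=1$ is active. On $\mathcal G_x$, every $\nu\in\mathcal C(u)$ satisfies $|m_1(\nu_j)-P_j|\le2D_1M^{-1/4}\le\eta$. So the moment rule holds.

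**Case 2: $k\ge2$ and $x\le c_0N$.** Take the dyadic $u\in[v,2v)$, where $v=N(Mx/N)^{1/\kappa}$. Put $s=u/N$ and $\zeta=s+M^{-1/4}$. Since $s\le2(Mc_0)^{1/\kappa}$, our choices make $\zeta$ as small as we wish. In particular, $s\le1/\Gamma$, and $Ns^{\kappa_r}\ge Mx$ for all $r\le k$. On $\mathcal G_x$, therefore,
$$
N^{r-1}|\hat m_{j,r}(u)-m_{j,r}|\le D_r\zeta\qquad(r\le k).\tag{13}
$$
Let $t$ be the number of samples by time $u$. We have $\sum_j\hat m_{j,2}(u)=2(t-S(t))/u^2$ and $\sum_jm_{j,2}\ge1/N$. For small $\zeta$, (13) then yields
$$
t-S(t)\ge Ns^2/4\ge Mx/4\ge2x .
$$
Thus $\hat N$ is defined, and it lies in $[N/B,BN]$ by Lemma B.1(a).

By (10) and the definition of $\varepsilon_1$, we get $\varepsilon_r\le C\zeta\le1$ for all $r\le k$, so these indices are active. Together with (13), this shows that every $\nu\in\mathcal C(u)$ satisfies
$$
|N^{r-1}m_r(\nu_j)-m_r(\mu_j)|\le C\zeta\le\eta\qquad(r\le k).
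$$
The numbers $N^{r-1}m_r(\nu_j)$ are the moments of $\nu$ after its weights are multiplied by $N$ and its masses are divided by $N$. So community 1 wins $\nu$, and the moment rule holds.

**Case 3: $k\ge2$ and $x>c_0N$.** Add mass $\Delta/N$ to $\mu_2$ at a support point of $\mu_1$. This creates a tie and changes the first $k$ moments by at most $\Gamma^k\Delta/N$. Hence $\Delta/N\ge\alpha:=\eta\Gamma^{-k}$.

Take the dyadic $u\in[M'x,2M'x)$, and let $t$ be the number of samples by time $u$. By a union bound over subsets, the probability that at least $\Delta/2$ individuals are unseen is at most $2^Ne^{-u\alpha/(2\Gamma)}\le e^{-x}$. Also, $\mathbb P(t<u/2)\le e^{-u/8}\le e^{-x}$. Outside these two events, $\tilde\Delta\ge\alpha N/2$ and
$$
t\,\frac{\tilde\Delta+1}{\tilde\Delta+1+\Gamma S(t)}\ge\frac{M'x}2\cdot\frac\alpha{\alpha+2\Gamma}>2\Big(\frac1{c_0}+1\Big)x\ge2(S(t)+\beta).
$$
So the census rule holds. This completes the proof of (12).

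*Proof of (4).* The last individual is discovered at an epoch whose mean is finite and independent of $\delta$. From then on, $\Theta$ is the feasible set of (1), and the sampled classes are i.i.d. with law $(P_A)$.

Let $\theta^*$ attain (1), and fix $\epsilon\in(0,1)$. We use the volume argument of [14]. The set $(1-\epsilon)\theta^*+\epsilon\Theta$ lies in $\Theta$ and occupies a fraction at least $\epsilon^N$ of it. Its points dominate $(1-\epsilon)\theta^*$ in every coordinate. By concavity of the logarithm,
$$
Y(t)\ge(1-\epsilon)\sum_An_A\log(1+\theta^*_A)-N\log(1/\epsilon).
$$
The sum is a random walk with bounded nonnegative increments of mean $G>0$. Wald's identity, applied to the run rule, gives
$$
\mathbb E\tau_\delta\le\frac L{(1-\epsilon)G}+O(1)\qquad(\delta\downarrow0).
$$
Letting $\epsilon\downarrow0$ bounds the limit superior in (4) by $1/G$. Lemma 4.2 and Theorem 4.3 give the matching bound on the limit inferior. ∎
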